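# Portfolio Choice with Small Temporary and Transient Price Impact for Rough Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We expand the value function of the Gârleanu–Pedersen portfolio problem for small temporary and transient price impact. The model need not be Markovian, and the frictionless target need not be a semimartingale. The covariance matrix is stochastic, uniformly positive definite and $L^1$-continuous at time zero. Under moment bounds on this matrix and on the increments of the target, the leading-order running loss is an explicit sum of a fluctuation term and a forecast-error term. This contains the expansion of Ekren and Muhle-Karbe (2019). For locally fractional targets with Hurst index $\alpha$, the running loss is of order $\epsilon^{2\alpha}$ and its coefficient has a closed form. If the model coefficients are smooth functions of a Riemann–Liouville process with $\alpha<1/2$, with derivatives of at most exponential growth, the expansion continues in powers of $\epsilon^{2\alpha}$ up to an error $O(\epsilon^{1+\alpha})$. We also construct asymptotically optimal trading rates.

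## 1. Introduction

A large investor pays for trading quickly. Her orders also push prices away from their unaffected levels for some time. Gârleanu and Pedersen (2016) combine both effects in a mean-variance model of portfolio choice. Ekren and Muhle-Karbe (2019) analyze this model when both frictions are governed by a small parameter $\epsilon$. They find a loss of order $\epsilon$ whose running part is a weighted quadratic variation of the frictionless optimizer, as in Moreau, Muhle-Karbe and Soner (2017). Their proof requires a Markov diffusion, smooth coefficients, and a comparison principle that is imposed as a hypothesis.

This excludes rough volatility (Gatheral, Jaisson and Rosenbaum, 2018), where the frictionless optimizer typically has infinite quadratic variation. Small-cost results for such targets concern a single friction. For temporary quadratic costs, Schelling (2019) derives the leading-order loss in rough volatility models from the ergodic control of fractional Brownian motion. That control problem has constant coefficients and was studied by Kleptsyna, Le Breton and Viot (2005) and Duncan, Maslowski and Pasik-Duncan (2015). Nutz and Voss (2026) consider general scalar targets with temporary costs. They bound the loss from both sides by an $L^2$-modulus of continuity, and they find the exact constants for continuous martingales and for deterministic jumps. Autran (2026) treats locally fractional targets under proportional costs.

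The present paper determines the exact leading-order loss for general targets, with both frictions, several assets and stochastic covariance. Under the moment and continuity conditions of Assumption 3.1, the running loss consists of two explicit terms (Theorem 3.3). One averages the squared increments of the target. The other is the mean-square error of a short-term forecast of the target. No scaling property is needed. In a stationary one-asset model with constant risk penalty, the corresponding exact decomposition is due to Smerlak (2026).

For locally fractional targets with Hurst index $\alpha$, we evaluate both terms by means of fractional powers of a matrix (Theorem 3.5). The case $\alpha=1/2$ gives the value expansion of Ekren and Muhle-Karbe without the Markov property and without the comparison hypothesis.

For small $\alpha$, the leading order $\epsilon^{2\alpha}$ is far from the precision $o(\epsilon)$ available for diffusions. In smooth Gaussian rough models we close this gap. The expansion continues in powers of $\epsilon^{2\alpha}$, with error $O(\epsilon^{1+\alpha})$ (Theorem 3.7). The higher coefficients are given by a finite recursion rather than in closed form.

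Roughness also changes the optimal policy. Investors with trading costs aim at a forecast of their target (Gârleanu and Pedersen, 2016; Bank, Soner and Voß, 2017). For Itô targets this forecast drops out at the leading order. For nondegenerate locally fractional targets with $\alpha\neq1/2$ it does not (Theorem 3.9). If the target and the covariance have all moments, and the covariance is Hölder continuous in each $L^r$, we also obtain policies whose regret is smaller than any given power of $\epsilon$ (Theorem 3.10).

The proofs combine convex duality with the classical parametrix idea of freezing coefficients. Each correction to a benchmark strategy is unwound with the coefficients that prevailed when it was made. This keeps the strategy stable even if the covariance is merely measurable.

Section 2 describes the model and Section 3 states the results. Section 4 contains preliminary estimates. The general expansion is proved in Section 5 and evaluated for fractional targets in Section 6. Section 7 treats the policies and Section 8 the higher-order terms. Appendix A contains the remaining proofs.

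**Notation.** Given the discount rate $\rho>0$, let $\nu=e^{-\rho t}dt\otimes\mathbb P$ on $[0,\infty)\times\Omega$ and $L^r=L^r(\nu)$. The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A matrix subscript denotes a weight: $|x|_Q^2=x^*Qx$ and $\|f\|_Q^2=\int|f|_Q^2d\nu$. We write $P$ for the conditional expectation under $\nu$ given the progressive $\sigma$-field, so that $(Pf)_t=\mathbb E[f_t|\mathcal F_t]$ for a.e. $t$. Euler's Gamma function is $\Gamma_e$. The constant $c$ may change between lines but does not depend on $\epsilon$, which is always taken sufficiently small.

## 2. Model

### 2.1 Financial Market

The filtered probability space satisfies the usual conditions, and $\mathcal F_0$ is trivial. There is a safe asset with price one. There are $n$ risky assets, whose drift $\mu$ and instantaneous covariance matrix $\Sigma$ are progressively measurable. For risk aversion $\gamma>0$, set
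$$G=\gamma\Sigma,\qquad M=G^{-1}\mu .$$
The processes $\Sigma$, $G$ and $M$ are extended to negative times by their initial values.

For an $\mathbb R^{n'}$-valued $(\mathcal F_t)$-Brownian motion $W$ and $\alpha\in(0,1)$, the Riemann–Liouville process is
$$W^\alpha_t=\int_0^tK(t-r)\,dW_r,\qquad K(t)=\frac{t^{\alpha-1/2}}{\Gamma_e(\alpha+1/2)}1_{\{t>0\}} .$$

**Example 2.1.** Three classes of models illustrate the results.

(i) *Itô targets.* Here $\alpha=1/2$ and $dM_t=b_tdt+\theta_tdW_t$ with progressive $b,\theta\in L^q$. Moreover, $\Sigma\in L^p$ with $\frac3{2p}+\frac2q<1$, and $\mathbb E|\Sigma_t-\Sigma_0|\to0$ as $t\downarrow0$.

(ii) *Volterra factors.* Let $Y_t=y+\int_0^tK(t-r)(b_rdr+\sigma_rdW_r)$, where $b,\sigma$ are progressive and belong to $L^r$ for all $r<\infty$. Let $\Sigma_t=\Sigma(Y_t)$ and $M_t=M(Y_t)$ for $C^1$ functions with derivatives of polynomial growth.

(iii) *Gaussian rough factors.* Let $\alpha<1/2$, $Y=y+W^\alpha$, $\mu_t=\mu(Y_t)$ and $\Sigma_t=\Sigma(Y_t)$. The function $\Sigma(\cdot)$ is uniformly positive definite. Both functions belong to the class $\mathcal E$ of smooth functions whose derivatives of each order grow at most exponentially. An instance is $\Sigma(y)=\sigma_0^2+e^{y}$.

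### 2.2 Trading and Optimization without Frictions

The investor chooses holdings $H$ to maximize $\int(H^\top\mu-\frac12|H|_G^2)d\nu$. The optimizer is the Merton portfolio $M$, and the value is $V^0=\frac12\|M\|_G^2$. The following condition is in force throughout.

**Assumption 2.2.** $V^0<\infty$, and $G\ge\underline m I_n$ for a constant $\underline m>0$.

### 2.3 Trading and Optimization with Frictions

Let $\Lambda$ and $C$ be constant symmetric positive definite matrices, and let $R>0$. Trading at rate $\dot H$ from $H_0=h$ creates a price distortion with $\dot D=-RD+C\dot H$ and $D_0=d$. The criterion is
$$\mathcal J(\dot H)=\int\Big(H^\top(\mu+\dot D)-\tfrac12|H|_G^2-\tfrac12|\dot H|_\Lambda^2\Big)d\nu\in[-\infty,\infty).\tag{2.1}$$
A rate is *admissible* if it is progressive and in $L^2$. The supremum over admissible rates is $V(d,h)$.

This is the value function of Ekren and Muhle-Karbe (2019). Indeed, rates in their admissible class that are not in $L^2$ have $\mathcal J=-\infty$. Conversely, $\dot H\in L^2$ implies $H,D\in L^2$ by Minkowski's inequality. Then $e^{-\rho t}(|H_t|^2+|D_t|^2)$ and its derivative are a.s. integrable, which gives their transversality condition.

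## 3. Main Results

### 3.1 Large-Liquidity Regime

As in Ekren and Muhle-Karbe (2019), we replace $(\Lambda,C,R)$ by $(\epsilon^2\Lambda,\epsilon C,R/\epsilon)$ and write $\mathcal J^\epsilon$ and $V^\epsilon$. From now on the distortion is $\epsilon D$, with initial value $\epsilon d$. Define
$$\Gamma=\begin{pmatrix}-RI_n&0\\0&0\end{pmatrix},\quad \Psi=\begin{pmatrix}2RC^{-1}&0\\0&G\end{pmatrix},\quad \hat C=\begin{pmatrix}C\\I_n\end{pmatrix},\quad \iota=\begin{pmatrix}0\\I_n\end{pmatrix},\quad B=\hat C\Lambda^{-1}\hat C^\top .$$
The state $X=(D,H)$ and the rescaled rate $v=\epsilon\dot H$ satisfy
$$\epsilon\dot X=\Gamma X+\hat Cv,\qquad X_0=x:=(d,h).\tag{3.1}$$
We also set $\xi=x-\iota M_0$ and $g(x)=h^\top d-\frac12d^\top C^{-1}d$.

### 3.2 Inputs for the Expansion

**Assumption 3.1.** We have $\mathbb E|\Sigma_t-\Sigma_0|\to0$ as $t\downarrow0$. There is a positive, nondecreasing, subadditive function $\omega$, with $\omega(\delta)\to0$ and $\delta/\omega(\delta)\to0$ as $\delta\downarrow0$, such that
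$$\|M-M_{\cdot-\delta}\|_{L^q}\le\omega(\delta)\qquad\text{for all }\delta>0 .$$
Moreover, one of the following holds:

(a) $\Sigma\in L^p$, where $p,q<\infty$ and $\frac3{2p}+\frac2q<1$;

(b) $q=2$, $\Sigma$ is bounded and has a deterministic modulus of continuity, and $\mathbb E\int_0^\delta|M_t-M_0|^2dt=o(\omega(\delta)^2)$.

Case (a) requires no continuity of $\Sigma$ at positive times. Case (b) admits every target that is mean-square continuous at time zero: take $\omega(\delta)=\sqrt\delta+\sup_{r\le\delta}\|M-M_{\cdot-r}\|$.

For a fixed matrix $G\ge\underline mI_n$, let $A$ be the positive definite solution of the Riccati equation of Ekren and Muhle-Karbe (2019),
$$\Psi+\Gamma A+A\Gamma-ABA=0.\tag{3.2}$$
Set
$$L=\Lambda^{-1}\hat C^\top A,\qquad N=BA-\Gamma,\qquad \Pi=\int_0^\infty e^{-Ns}Be^{-N^\top s}ds,$$
$$\Phi(s)=G\iota^\top e^{-Ns}\hat C\Lambda^{-1/2},\qquad k(s)=G\iota^\top e^{-Ns}\Pi\iota G,\qquad s\ge0.$$
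Equation (3.2) and $\Gamma\iota=0$ give
$$AN=\Psi+\Gamma A,\qquad N^\top A\iota=\iota G,\qquad BA\iota=N\iota.\tag{3.3}$$

**Lemma 3.2.** *These objects are well defined and smooth in $G$. There are $c,\kappa>0$ such that, for all $G\ge\underline mI_n$,*
$$|A|\le c|G|^{1/2},\quad |e^{-Ns}|\le c|G|^{1/4}e^{-\kappa s},\quad \int_0^\infty e^{2\kappa s}|\Phi(s)|^2ds\le c|G|^{3/2},\quad |k(s)|\le c|G|^{3/2}e^{-\kappa s}.$$
*Each $G$-derivative of $A$ and of $e^{\kappa s/2}e^{-Ns}$ is polynomially bounded in $G$, uniformly in $s$. Let $\hat\Phi(\zeta)=\int_0^\infty e^{-i\zeta s}\Phi(s)ds$ and $S(\zeta)=\zeta^2\big(\Lambda+\frac{2R}{R^2+\zeta^2}C\big)$. Then $k(s)$ is symmetric and, for real $\zeta$,*
$$\hat\Phi\hat\Phi^*=G(G+S)^{-1}G,\qquad \int_0^\infty|e^{i\zeta s}-1|^2k(s)ds=G-\hat\Phi(\zeta)\hat\Phi(\zeta)^*.\tag{3.4}$$

*Proof.* See Appendix A. ∎

Functions of $G$ are also regarded as processes, for example $A_t=A(G_t)$. With $(\Delta_s)_t=M_{t+\epsilon s}-M_t$, define
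$$\hat\beta=\Lambda^{-1/2}\int_0^\infty\Phi(s)^\top\Delta_s\,ds,\qquad \beta=P\hat\beta .$$
Thus $\hat\beta$ is a weighted average of the next moves of the target, and $\beta$ is its forecast.

### 3.3 Value Expansion

Write $\omega_\epsilon=\omega(\epsilon)$ and $e_\epsilon=\omega_\epsilon^2+\epsilon|\xi|^2$.

**Theorem 3.3.** *Suppose Assumption 3.1 holds. Then, as $\epsilon\to0$ and uniformly in $(d,h)$,*
$$V^\epsilon(\epsilon d,h)=V^0-u^\epsilon-\epsilon\Big(g(x)+\tfrac12\xi^\top A_0\xi\Big)+o(e_\epsilon),$$
*where*
$$u^\epsilon=\frac12\int_0^\infty\langle\Delta_s,k(s)\Delta_s\rangle\,ds+\frac12\|\hat\beta-\beta\|_\Lambda^2.\tag{3.5}$$
*Moreover, $c^{-1}\sup_{\delta\le\epsilon}\|M-M_{\cdot-\delta}\|^2-o(\omega_\epsilon^2)\le u^\epsilon\le c\,\omega_\epsilon^2$.*

*Proof.* See Section 5. ∎

In particular, $o(\omega_\epsilon^2)=o(u^\epsilon)$ whenever $\omega$ is comparable to the $L^2$-modulus of $M$. The running loss $u^\epsilon$ can be evaluated when the target looks fractional at small scales. Autran (2026) uses a related tangent condition.

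**Definition 3.4.** The target is *locally fractional* with index $\alpha\in(0,1)$ and progressive amplitude $\theta$ if Assumption 3.1(a) holds with $\omega(\delta)=c\delta^\alpha$ and
$$\delta^{-\alpha}\big(M_{t+\delta}-M_t-\theta_t(W^\alpha_{t+\delta}-W^\alpha_t)\big)\to0\quad\text{in $\nu$-measure as }\delta\downarrow0.\tag{3.6}$$

For $a>0$, let $N^{-a}=\Gamma_e(a)^{-1}\int_0^\infty s^{a-1}e^{-Ns}ds$.

**Theorem 3.5.** *For a locally fractional target, $u^\epsilon=\epsilon^{2\alpha}u_1+o(\epsilon^{2\alpha})$, where*
$$u_1=\frac12\mathbb E\int_0^\infty e^{-\rho t}\,\mathrm{Tr}\big(\theta_t^\top A^{(\alpha)}_t\theta_t\big)dt<\infty,$$
$$A^{(\alpha)}=G\iota^\top\Big(\frac{N^{-2\alpha-1}\Pi}{\sin\pi\alpha}+N^{-\alpha-1/2}\,\Pi\,(N^{-\alpha-1/2})^\top\Big)\iota G.\tag{3.7}$$
*The matrix $A^{(\alpha)}$ is positive definite, and $A^{(1/2)}=\iota^\top A\iota$.*

*Proof.* See Section 6. ∎

**Example 3.6.** All targets of Example 2.1 are locally fractional. The amplitude is $\theta=\partial M(Y)\sigma$ in (ii) and $\theta=\partial M(Y)$ in (iii). Assumption 3.1 of Ekren and Muhle-Karbe (2019) places their models in class (i), with $p=q=4$. Theorems 3.3 and 3.5 then give their Theorem 3.6, including its local uniformity in the initial factor value. Their comparison hypothesis is not needed. See Appendix A for details.

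In Gaussian rough models, we can go beyond the leading order.

**Theorem 3.7.** *Consider Example 2.1(iii). There are functions $a_j\in\mathcal E$, independent of $\rho$ and of the initial conditions, such that for each $(d,h)$,*
$$V^\epsilon(\epsilon d,h)=V^0-\sum_{j\ge1:\ 2\alpha j<1+\alpha}\epsilon^{2\alpha j}u_j-\epsilon\Big(g(x)+\tfrac12\xi^\top A_0\xi\Big)+O(\epsilon^{1+\alpha}),$$
*where $u_j=\mathbb E\int_0^\infty e^{-\rho t}a_j(Y_t)dt$. The coefficient $u_1$ is that of Theorem 3.5.*

*Proof.* See Section 8, where the $a_j$ are constructed. ∎

**Example 3.8.** Let $n=n'=1$, let $\Sigma$ be constant, and let $M=\exp(W^\alpha)$ with $\alpha<1/2$. Then no coefficient $u_j$ in the sum vanishes; see Appendix A. For $\alpha=0.1$, five running terms are thus needed to reach precision $o(\epsilon)$.

### 3.4 Almost-Optimal Policy

Our benchmark is an exponential moving average of the target, as in Nutz and Voss (2026). Let $X^b=(D^b,H^b)$ start from $\iota M_0$ and follow (3.1) with $v^b=M-H^b$. Set $Z^b=X^b-\iota M$. Let $\chi_m$ be a continuous, compactly supported, $[0,1]$-valued function of $G$ that equals one for $|G|\le m$. Define
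$$f=\chi_m(\beta-LZ^b-v^b),\qquad \epsilon\dot H_t^{\epsilon,m}=v^b_t+f_t-\frac1\epsilon\int_0^tL_re^{-N_r(t-r)/\epsilon}\hat Cf_r\,dr-L_0e^{-N_0t/\epsilon}\xi.\tag{3.8}$$
For constant $G$ with $|G|\le m$, this is the feedback rule $v=\beta-L(X-\iota M)$. We call an admissible family *asymptotically optimal* if its regret $V^\epsilon-\mathcal J^\epsilon$ is $o(e_\epsilon)$.

**Theorem 3.9.** *Suppose Assumption 3.1 holds, and fix $(d,h)$.*

(i) *The rates $\dot H^{\epsilon,m_\epsilon}$ are asymptotically optimal if $m_\epsilon\to\infty$ slowly enough.*

(ii) *Every asymptotically optimal family satisfies, for each $m$,*
$$\big\|1_{\{|G|\le m\}}\big(v+L(X-\iota M)-\beta\big)\big\|^2=o(e_\epsilon).$$

(iii) *Let the target be locally fractional with $\nu(\theta\ne0)>0$. Assume that $\alpha<1/2$, or that $\alpha>1/2$ and $\xi=0$. Then the myopic rule $v=-L(X-\iota M)$ of Ekren and Muhle-Karbe (2019) is not asymptotically optimal.*

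**Theorem 3.10.** *Let $\alpha\in(0,1]$. Suppose that $M,\Sigma\in L^r$ and $\sup_{\delta>0}\delta^{-\alpha}\|\Sigma-\Sigma_{\cdot-\delta}\|_{L^r}<\infty$ for all $r<\infty$. Then, for each $(d,h)$ and $j\ge1$, the $j$-th iterate of the explicit recursion (7.1) is admissible and has regret $O(\epsilon^{2\alpha j})$.*

*Proof of Theorems 3.9 and 3.10.* See Section 7. ∎

### 3.5 Explicit Formulas for One Risky Asset

Let $n=1$ and $\kappa_0=\sqrt{G/\Lambda}$. Cramer's rule gives $\hat\Phi(\zeta)=G\Lambda^{-1/2}(i\zeta+R)/\det(i\zeta+N)$. By (3.4), the eigenvalues of $N$ are therefore
$$\kappa_{1,2}=\tfrac12\Big(\sqrt{(\kappa_0+R)^2+2RC/\Lambda}\mp\sqrt{(\kappa_0-R)^2+2RC/\Lambda}\Big).$$
Partial fractions yield $\Phi(s)=\sqrt G\sum_ip_i\kappa_ie^{-\kappa_is}$, where $p_1=\frac{\kappa_2-\kappa_0}{\kappa_2-\kappa_1}\in(0,1)$ and $p_2=1-p_1$. These two rates also appear in Smerlak (2026). Formula (3.7) becomes
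$$A^{(\alpha)}=G\sum_{i,j=1}^2p_ip_j\frac{\kappa_i\kappa_j}{\kappa_i+\kappa_j}\Big(\frac{\kappa_i^{-2\alpha-1}}{\sin\pi\alpha}+(\kappa_i\kappa_j)^{-\alpha-1/2}\Big).$$
As $C\to0$, this tends to $\frac12G^{1-\alpha}\Lambda^\alpha(1+1/\sin\pi\alpha)$. Up to normalization, this limit is the known constant for the ergodic control of fractional Brownian motion (Kleptsyna et al., 2005; Schelling, 2019).

## 4. Outline of the Proof and Initial Estimates

### 4.1 Outline of the Proof

We first reduce the problem to the minimization of a weighted norm. The suboptimality of a strategy is then bounded by the squared residual of its first-order condition. In Section 5 we construct a corrector whose residual consists, up to small terms, of commutators between time shifts and functions of $G$. These commutators vanish in the limit, which leads to Theorem 3.3. For Hölder continuous $G$ they gain a power of $\epsilon$, so the correction can be iterated.

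### 4.2 The Tracking Problem

We identify an admissible strategy with $z=(X-\iota M,v)$. Set
$$Q=\mathrm{diag}(\Psi,\Lambda),\qquad F(z)=\tfrac12\|z\|_Q^2,\qquad F_*=\inf_zF(z).$$

**Lemma 4.1.** *We have*
$$\mathcal J^\epsilon(z)=V^0-\epsilon g(x)-F(z)+\epsilon\rho\int g(X)d\nu,\qquad \Big|\int g(X)d\nu\Big|\le c\big(F(z)+F(z)^{1/2}\big).\tag{4.1}$$
*Suppose $F_*<\infty$, and let $r_\epsilon=\epsilon F_*+\epsilon F_*^{1/2}+\epsilon^2$. Then $V^\epsilon=V^0-\epsilon g(x)-F_*+O(r_\epsilon)$, and*
$$\tfrac12(F(z)-F_*)-cr_\epsilon\le V^\epsilon-\mathcal J^\epsilon(z)\le\tfrac32(F(z)-F_*)+cr_\epsilon.\tag{4.2}$$

*Proof.* The identity is that of Ekren and Muhle-Karbe (2019, Lemma A.2). By (3.1),
$$\epsilon H^\top\dot D=\epsilon\tfrac d{dt}g(X)-RD^\top C^{-1}D .$$
Insert this in (2.1), integrate by parts, and complete the square in $H$. The bound in (4.1) follows from $|g(X)|\le c|D|(|D|+|H-M|+|M|)$. Since $F^{1/2}\le F_*^{1/2}+(F-F_*)^{1/2}$, Young's inequality gives $|\epsilon\rho\int g(X)d\nu|\le\frac12(F-F_*)+cr_\epsilon$. This implies the other claims. ∎

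A *variation* is a pair $\mathsf s=(U,w)$ with $w\in L^2$ progressive, $\epsilon\dot U=\Gamma U+\hat Cw$, $U_0=0$ and $\|\mathsf s\|_Q<\infty$. Let $\lambda$ be an absolutely continuous process with $\lambda,\dot\lambda\in L^2$. It need not be adapted. Define
$$\mathcal D\lambda=P\big(\Gamma\lambda+\epsilon\dot\lambda-\epsilon\rho\lambda,\ \hat C^\top\lambda\big).$$
For every variation,
$$\langle\mathcal D\lambda,\mathsf s\rangle=\epsilon\,\mathbb E\int_0^\infty\frac d{dt}\big(e^{-\rho t}\lambda_t^\top U_t\big)dt=0,\tag{4.3}$$
because $e^{-\rho t}\lambda_t^\top U_t$ starts at zero and is integrable with integrable derivative.

**Lemma 4.2.** *Let $F(z)<\infty$ and $\varphi=z+Q^{-1}\mathcal D\lambda$. Put $\mathcal Gx'=(\Psi^{-1}\nabla g(x'),0)$ for $x'\in\mathbb R^{2n}$. Then*
$$F(z)-F_*\le\tfrac12\|\varphi\|_Q^2,\qquad V^\epsilon-\mathcal J^\epsilon(z)\le\|\varphi-\epsilon\rho\,\mathcal GX\|_Q^2 .$$

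*Proof.* Any competitor with finite cost is $z+\mathsf s$ for a variation $\mathsf s$. By (4.3),
$$F(z+\mathsf s)-F(z)=\langle\varphi,\mathsf s\rangle_Q+\tfrac12\|\mathsf s\|_Q^2\ge-\tfrac12\|\varphi\|_Q^2.$$
The function $g$ is quadratic, and $\epsilon\rho|g(U)|\le\frac14|U|_\Psi^2$ for small $\epsilon$. Hence (4.1) gives
$$\mathcal J^\epsilon(z)-\mathcal J^\epsilon(z+\mathsf s)\ge\langle\varphi-\epsilon\rho\mathcal GX,\mathsf s\rangle_Q+\tfrac14\|\mathsf s\|_Q^2\ge-\|\varphi-\epsilon\rho\mathcal GX\|_Q^2 .\qquad∎$$

### 4.3 Regular Families

Suppose Assumption 3.1 holds, and write $(\tau_sf)_t=f_{t+\epsilon s}$. If $f$ is extended by zero to negative times, then $\|\tau_sf\|_{L^r}\le e^{\rho\epsilon s/r}\|f\|_{L^r}$ for all real $s$. We call an $\epsilon$-dependent process $f$, extended in this way, *regular* if
$$\|f\|_{L^q}=O(\omega_\epsilon)\qquad\text{and}\qquad\|f1_{\{t\le T\epsilon\}}\|=o(\omega_\epsilon)\ \text{ for every }T .$$
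In case (a), the second condition follows from the first by Hölder's inequality. A regular family is *negligible* if $\|f\|=o(\omega_\epsilon)$.

Regularity is preserved by sums, by uniformly bounded multipliers, and by $P$ and $\tau_s$. By Minkowski's inequality and dominated convergence, it is also preserved by $f\mapsto\int e^{-\kappa'|s|}|\tau_sf|ds$ for any $\kappa'>0$. In case (a), Hölder's inequality gives, for every measurable set $E$,
$$\int_E|G|^{3/2}|f|^2d\nu\le\|G\|_{L^p}^{3/2}\|f\|_{L^q}^2\,\nu(E)^{1-\frac3{2p}-\frac2q}.\tag{4.4}$$
In case (b), $G$ is bounded. In both cases $\|f\|_Q=O(\omega_\epsilon)$ for regular $f$. Splitting at $|G|=m$ shows that $\|f\|_Q=o(\omega_\epsilon)$ for negligible $f$.

**Lemma 4.3.** *Let $f$ be regular. Let $\psi(G,s)$ be measurable, continuous in $G$, zero for $G$ outside a compact set, and bounded by $ce^{-\kappa'|s|}$. Then $(\psi(\tau_{s'}G,s)-\psi(G,s))f$ is negligible for all $s,s'$. So is*
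$$\int\tau_s[\psi(G,s)f]\,ds-\int\psi(G,s)\tau_sf\,ds .$$

*Proof.* The function $\psi(\cdot,s)$ is bounded and uniformly continuous. In case (b), $\tau_{s'}G-G\to0$ uniformly. In case (a), it tends to zero in $\nu$-measure, because translations are continuous in $L^1$; we then use Hölder's inequality and $q>2$. This proves the first claim. For the second, apply the first to $\tau_sf$ and use dominated convergence in $s$. ∎

The benchmark satisfies
$$v^b=\int_0^\infty e^{-s}(M-\tau_{-s}M)ds,\quad D^b=\int_0^\infty e^{-Rs}C\tau_{-s}v^bds,\quad \Delta_s=\tau_sv^b-v^b+\int_0^s\tau_rv^bdr.\tag{4.5}$$
We have $\omega(\epsilon s)\le(1+s)\omega_\epsilon$ and $\|v^b1_{\{t\le T\epsilon\}}\|\le2\|(M-M_0)1_{\{t\le T\epsilon\}}\|$. Hence $z^b=(Z^b,v^b)=(D^b,-v^b,v^b)$ is regular.

Let $\bar\Delta^2=\int_0^\infty e^{-\kappa s}|\Delta_s|^2ds$. Then $\|\bar\Delta\|_{L^q}=O(\omega_\epsilon)$. By Lemma 3.2 and the Cauchy–Schwarz inequality, every progressive set $E$ satisfies
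$$\int_E\Big(\int_0^\infty|k(s)||\Delta_s|^2ds+|\hat\beta-\beta|_\Lambda^2\Big)d\nu\le c\int_E|G|^{3/2}\bar\Delta^2d\nu.\tag{4.6}$$
In particular, $|u^\epsilon|\le c\omega_\epsilon^2$. Finally, (4.4) or the boundedness of $G$ shows that
$$\eta_m^2:=\limsup_{\epsilon\to0}\ \omega_\epsilon^{-2}\int_{\{|G|>m\}}|G|^{3/2}(|z^b|^2+\bar\Delta^2)\,d\nu\to0\quad\text{as }m\to\infty.$$

## 5. The Corrector

### 5.1 Construction

Let $\chi=\chi_m$, and let $\tilde\chi$ be a continuous, compactly supported function of $G$ with $\tilde\chi\chi=\chi$. For Theorems 3.7 and 3.10 we will instead take $\chi=\tilde\chi=1$. Put $\Xi=(\Psi,-A\hat C)$. For a progressive process $\varphi=(\varphi_1,\varphi_2)$ in $\mathbb R^{2n}\times\mathbb R^n$ and a continuous matrix function $\psi$ of $G$, define
$$\pi^\flat=\chi\int_0^\infty e^{-N^\top s}\Xi\,\tau_s\varphi\,ds,\qquad \pi[\psi]=\int_0^\infty\tau_s\big[\chi\psi e^{-N^\top s}\Xi\varphi\big]ds,$$
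$$f=-\chi\varphi_2-\Lambda^{-1}\hat C^\top P\pi^\flat,$$
$$U^\flat=\tilde\chi\int_0^\infty e^{-Ns}\hat C\,\tau_{-s}f\,ds,\qquad U[\psi]=\int_0^\infty\tau_{-s}\big[\psi e^{-Ns}\hat Cf\big]ds .$$
The superscript $\flat$ indicates that the coefficients are frozen at the current time. The commutators are
$$\delta U[\psi]=U[\psi]-\psi U^\flat,\qquad \delta\pi[\psi]=\pi[\psi]-\psi\pi^\flat .$$
Substituting $r=t\mp\epsilon s$ and differentiating in $t$, we find
$$\epsilon\dot U[\psi]=\psi\hat Cf-U[\psi N],\qquad \epsilon\dot\pi[\psi]=-\chi\psi\Xi\varphi+\pi[\psi N^\top].\tag{5.1}$$
Since $N=\hat CL-\Gamma$, the pair
$$\mathcal S\varphi=(U[I],\,f-U[L])$$
solves the state equation of a variation. The associated adjoint process and residual are
$$\lambda^\varphi=U[A]+\pi[I],\qquad \mathcal R\varphi=\varphi+\mathcal S\varphi+Q^{-1}\mathcal D\lambda^\varphi .$$

**Lemma 5.1.** *We have*
$$\mathcal R\varphi=(1-\chi)\varphi+Q^{-1}\begin{pmatrix}\Psi\delta U[I]+\Gamma\delta U[A]-\delta U[AN]+P\big(\Gamma\delta\pi[I]+\delta\pi[N^\top]-\epsilon\rho\lambda^\varphi\big)\\ \hat C^\top P\delta\pi[I]\end{pmatrix}.$$

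*Proof.* Since $\hat C^\top U[A]=\Lambda U[L]$, the second component of $Q\mathcal R\varphi$ is $\Lambda\varphi_2+\Lambda f+\hat C^\top P\pi[I]$. The definition of $f$ gives the stated form.

For the first component, use (5.1) and replace each $U[\psi]$ and $\pi[\psi]$ by its frozen version. This produces the displayed commutators. Apart from them and the term in $\epsilon\rho$, there remains
$$\Psi\varphi_1+(\Psi+\Gamma A-AN)U^\flat+A\hat Cf+(\Gamma+N^\top)P\pi^\flat-\chi\Xi\varphi .$$
The coefficient of $U^\flat$ vanishes by (3.3). As $\Gamma+N^\top=AB$, the next two terms add up to $-\chi A\hat C\varphi_2$. The total is $(1-\chi)\Psi\varphi_1$. ∎

### 5.2 The Cost of the Corrected Benchmark

Now take $\varphi=z^b$ and $\mathsf s=(U,w)=\mathcal Sz^b$. We first identify $f$. Fix $t$, freeze the matrices at $G_t$, and put $\tilde X(s)=X^b_{t+\epsilon s}-\iota M_t=(\tau_sZ^b+\iota\Delta_s)_t$. By (3.1) and (3.3),
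$$\frac d{ds}\big(e^{-N^\top s}A\tilde X(s)\big)=-e^{-N^\top s}\big(\Psi\tilde X(s)-A\hat Cv^b_{t+\epsilon s}\big).$$
Integration gives $\pi^\flat=\chi\big(AZ^b-\int_0^\infty e^{-N^\top s}\iota G\Delta_sds\big)$. Hence $f$ is the process in (3.8):
$$f=\chi P\hat f,\qquad \hat f:=\hat\beta-LZ^b-v^b .$$
For fixed $m$, all processes constructed in Section 5.1 are regular. The commutators are negligible by Lemma 4.3. Lemma 5.1 therefore yields
$$\|\mathcal Rz^b\|_Q\le(c\eta_m+o(1))\,\omega_\epsilon.\tag{5.2}$$
In estimates of this form, $c$ is independent of $m$, and $o(1)$ refers to $\epsilon\to0$ for fixed $m$.

**Lemma 5.2.** $\|\mathsf s\|_Q^2=\|f\|_\Lambda^2+o(\omega_\epsilon^2)$.

*Proof.* Apply (4.3) to $\lambda=U[A]$. By (5.1) and $\hat C^\top U[A]=\Lambda(f-w)$,
$$0=\big\langle\Gamma U[A]-U[AN]+A\hat Cf-\epsilon\rho U[A],\,U\big\rangle+\langle f-w,w\rangle_\Lambda .$$
Up to negligible terms, $\Gamma U[A]-U[AN]=-\Psi U^\flat$, $U=U^\flat$ and $\hat C^\top AU^\flat=\Lambda(f-w)$. Thus $0=-\|U\|_\Psi^2+\langle f-w,f+w\rangle_\Lambda+o(\omega_\epsilon^2)$. ∎

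The next lemma removes the benchmark from the formula for the cost.

**Lemma 5.3.** *We have*
$$\int\chi^2\Big(|z^b|_Q^2-|\hat f|_\Lambda^2-\int_0^\infty\Delta_s^\top k(s)\Delta_s\,ds\Big)d\nu=o(\omega_\epsilon^2).$$

*Proof.* *Step 1: Shift invariance.* By (4.5), the integrand has the form
$$\iint(\tau_sv^b)^\top\Theta(G,s,s')\,\tau_{s'}v^b\ \mathfrak n(ds,ds').$$
Here $\mathfrak n$ is the sum of the unit mass at the origin and the Lebesgue measures on the two axes, the diagonal and the plane. The matrix $\Theta$ is continuous and compactly supported in $G$, and it decays exponentially in $(s,s')$.

For fixed $(s,s')$, substitute $t'=t+\epsilon s$ in the $\nu$-integral. This has three effects. It produces a factor $e^{\rho\epsilon s}\to1$, it may remove the interval $t'\le\epsilon|s|$, and it replaces $G$ by $\tau_{-s}G$. By regularity and Lemma 4.3, undoing these changes costs $o(\omega_\epsilon^2)$. By dominated convergence, the quantity in the lemma is therefore
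$$\int (v^b)^\top\Big(\int\tilde\Theta(G,dr)\,\tau_rv^b\Big)d\nu+o(\omega_\epsilon^2),$$
where $\tilde\Theta(G,\cdot)$ is the image of $\Theta\,\mathfrak n$ under $(s,s')\mapsto s'-s$.

*Step 2: $\tilde\Theta=0$.* Fix $G$, $\zeta\ne0$ and $v\in\mathbb C^n$. The number $v^*\int e^{i\zeta r}\tilde\Theta(G,dr)\,v$ is the Hermitian extension of the integrand, evaluated on the path $\tau_sv^b=e^{i\zeta s}v$. It suffices to show that this number vanishes. On this path, (4.5) gives
$$Z^b=X-\iota M,\quad \Delta_s=(e^{i\zeta s}-1)M,\qquad\text{where }X=(i\zeta-\Gamma)^{-1}\hat Cv,\quad M=\big(1+\tfrac1{i\zeta}\big)v .$$
Let $\mathsf e=v+LX$ and $\mathsf b=(N^\top-i\zeta)^{-1}\iota GM$. By (3.3), $\hat f=\Lambda^{-1}\hat C^\top\mathsf b-\mathsf e$. By (A.1) in the appendix, $|\mathsf e|_\Lambda^2=|v|_\Lambda^2+|X|_\Psi^2$ and $\mathsf e^*\hat C^\top\mathsf b=X^*\iota GM$. Expanding the square gives
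$$|z^b|_Q^2-|\hat f|_\Lambda^2=|M|_G^2-\mathsf b^*B\mathsf b=M^*(G-\hat\Phi\hat\Phi^*)M .$$
By (3.4), this equals $\int_0^\infty\Delta_s^*k(s)\Delta_sds$. ∎

By (4.3), $\langle z^b+\mathsf s,\mathsf s\rangle_Q=\langle\mathcal Rz^b,\mathsf s\rangle_Q$. Therefore $\|\mathsf s\|_Q\le\|z^b\|_Q+\|\mathcal Rz^b\|_Q$ and
$$\|z^b+\mathsf s\|_Q^2=\|z^b\|_Q^2-\|\mathsf s\|_Q^2+2\langle\mathcal Rz^b,\mathsf s\rangle_Q .$$
Pythagoras' theorem gives $\|f\|_\Lambda^2=\|\chi\hat f\|_\Lambda^2-\|\chi(\hat\beta-\beta)\|_\Lambda^2$. We combine this with Lemmas 5.2 and 5.3 and with (5.2). We then remove the cut-off using (4.6) and the definition of $\eta_m$. The result is
$$\Big|\tfrac12\|z^b+\mathsf s\|_Q^2-u^\epsilon\Big|\le(c\eta_m+o(1))\,\omega_\epsilon^2.\tag{5.3}$$

### 5.3 Dependence on the Initial State

Let $X^i_t=e^{-N_0t/\epsilon}\xi$ and $z^i=(X^i,-L_0X^i)$. This pair solves (3.1) with initial value $\xi$. By (3.3), its residual is
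$$\varphi^i:=z^i+Q^{-1}\mathcal D(A_0X^i)=\big(\Psi^{-1}(\Psi-\Psi_0-\epsilon\rho A_0)X^i,\ 0\big).\tag{5.4}$$
We have $|(G-G_0)G^{-1}(G-G_0)|\le c|G-G_0|$ and $\epsilon\frac d{dt}|X^i|^2_{A_0}=-|z^i|_{Q_0}^2$. Hence
$$\|\varphi^i\|_Q^2+\Big|\|z^i\|_Q^2-\epsilon\,\xi^\top A_0\xi\Big|\le c|\xi|^2\Big(\epsilon^2+\int e^{-2\kappa t/\epsilon}|G-G_0|\,d\nu\Big)=|\xi|^2o(\epsilon).\tag{5.5}$$

*Proof of Theorem 3.3.* The strategy $z^m=z^b+\mathsf s+z^i$ starts from $x$. Its rate is (3.8), which is progressive and in $L^2$. Lemma 4.2 with $\varphi=\mathcal Rz^b+\varphi^i$ gives
$$0\le F(z^m)-F_*\le(c\eta_m^2+o(1))\,e_\epsilon.\tag{5.6}$$
To estimate $\langle z^i,z^b+\mathsf s\rangle_Q$, split the integral at $t=T\epsilon$. The first part is $|\xi|\,o(\sqrt\epsilon\,\omega_\epsilon)$ by regularity. The second is at most $(ce^{-\kappa T}+o(1))|\xi|\sqrt\epsilon\,\omega_\epsilon$. Since $T$ is arbitrary, this cross term is $o(e_\epsilon)$. Combining (5.3), (5.5) and (5.6) and letting $m\to\infty$, we obtain
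$$F_*=u^\epsilon+\tfrac\epsilon2\xi^\top A_0\xi+o(e_\epsilon).$$
Since $\epsilon=o(\omega_\epsilon)$, we have $r_\epsilon=o(e_\epsilon)$. Lemma 4.1 now gives the expansion. All estimates are uniform in $\xi$.

The upper bound for $u^\epsilon$ follows from (4.6). For the lower bound we argue as in Nutz and Voss (2026, Proposition 2.4). Take $\xi=0$ and extend $H$ by $M_0$. For $\delta\le\epsilon$, every strategy satisfies
$$\|M-M_{\cdot-\delta}\|\le2\|H-M\|+\delta\|\dot H\|\le cF(z)^{1/2}.$$
Now take the infimum over $z$. ∎

## 6. Fractional Targets

*Proof of Theorem 3.5.* *Step 1: Gaussian increments.* Put
$$h_s(r)=K(s-r)-K(-r),\qquad I^{\epsilon,t}(h)=\epsilon^{-1/2}\int_0^\infty h\big(\tfrac{r-t}\epsilon\big)dW_r .$$
Then $W^\alpha_{t+\epsilon s}-W^\alpha_t=\epsilon^\alpha I^{\epsilon,t}(h_s)$. Conditioning on $\mathcal F_t$ restricts $h_s$ to $r<0$. Plancherel's theorem gives the standard formula
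$$\int h_s(r)^2dr=\frac1{2\pi}\int|e^{i\zeta s}-1|^2|\zeta|^{-1-2\alpha}d\zeta=\frac{|s|^{2\alpha}}{\Gamma_e(2\alpha+1)\sin\pi\alpha}.\tag{6.1}$$
For $t>0$, $h,h'\in L^2(\mathbb R)$ and a bounded random variable $\psi$,
$$\mathbb E\big[\psi\,I^{\epsilon,t}(h)I^{\epsilon,t}(h')^\top\big]\to\mathbb E[\psi]\int hh'\,dr\ I_{n'}.\tag{6.2}$$
Indeed, the mean of the product converges. Its centered part is a double Wiener integral whose kernel tends weakly to zero, so it tends weakly to zero in $L^2(\mathbb P)$.

*Step 2: Localization.* Let $E_m=\{|G|+|\theta|\le m\}$. On $E_m$, the process $\epsilon^{-\alpha}\Delta_s-\theta I^{\epsilon,\cdot}(h_s)$ tends to zero in measure. Its $L^q$-norm there is at most $cs^\alpha e^{\rho\epsilon s/q}$, so it tends to zero in $L^2$. By dominated convergence, we may replace $\epsilon^{-\alpha}\Delta_s$ by $\theta I^{\epsilon,\cdot}(h_s)$ in the part of (3.5) that comes from $E_m$. By (6.2), this part divided by $\epsilon^{2\alpha}$ converges to $\frac12\int_{E_m}\mathrm{Tr}(\theta^\top(A'+A'')\theta)d\nu$, where
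$$A'=\int_0^\infty\frac{s^{2\alpha}k(s)\,ds}{\Gamma_e(2\alpha+1)\sin\pi\alpha},\qquad A''=\int_0^\infty\Phi_\alpha(r)\Phi_\alpha(r)^\top dr,$$
$$\Phi_\alpha(r)=\int_r^\infty\Phi(s)K(s-r)ds=G\iota^\top N^{-\alpha-1/2}e^{-Nr}\hat C\Lambda^{-1/2}.$$
These are the two terms of (3.7). Clearly $A''\ge0$. By (6.1) and (3.4),
$$A'=\frac1{2\pi}\int\big(G-G(G+S(\zeta))^{-1}G\big)|\zeta|^{-1-2\alpha}d\zeta>0 .$$
By (4.4) and (4.6), the contribution of $E_m^c$ to $\epsilon^{-2\alpha}u^\epsilon$ tends to zero as $m\to\infty$, uniformly in $\epsilon$. Monotone convergence now gives $\epsilon^{-2\alpha}u^\epsilon\to u_1<\infty$.

*Step 3: The case $\alpha=1/2$.* The Lyapunov equation $N\Pi+\Pi N^\top=B$ and (3.3) give
$$A^{(1/2)}=G\iota^\top N^{-2}B(N^\top)^{-1}\iota G=\iota^\top AN^{-1}BA\iota=\iota^\top A\iota.\qquad∎$$

## 7. Asymptotically Optimal Portfolios

*Proof of Theorem 3.9.* (i) This follows from (5.6), (4.2) and a diagonal argument.

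(ii) Let $z$ be asymptotically optimal. By (4.2), $F(z)-F_*=o(e_\epsilon)$. For $m'\ge m$, the parallelogram law and (5.6) give
$$\tfrac14\|z-z^{m'}\|_Q^2\le F(z)+F(z^{m'})-2F_*\le(c\eta_{m'}^2+o(1))e_\epsilon .$$
On $\{|G|\le m\}$, the strategy $z^{m'}$ satisfies
$$v+L(X-\iota M)-\beta=L\,\delta U[I]-\delta U[L]+(L-L_0)X^i .$$
On this set $L$ is bounded and $|L-L_0|^2\le c|G-G_0|$. By Lemma 4.3 and (5.5), the right-hand side has squared norm $o(e_\epsilon)$ there. Letting $m'\to\infty$ proves the claim.

(iii) Here $e_\epsilon=O(\epsilon^{2\alpha})$. If the myopic rule were asymptotically optimal, (ii) would give $\|1_{E_m}\beta\|=o(\epsilon^\alpha)$ for every $m$. However, the argument of Section 6 shows that
$$\epsilon^{-2\alpha}\|1_{E_m}\beta\|_\Lambda^2\to\int_{E_m}\int_0^\infty\Big|\int_0^\infty\Phi(s)^\top\theta\,K(s+r)\,ds-K(r)\hat\Phi(0)^\top\theta\Big|^2dr\,d\nu,$$
with the Frobenius norm on the right. By (3.4), $\hat\Phi(0)$ is invertible. Suppose $\theta\ne0$. If $\alpha<1/2$, the first term inside the norm stays bounded as $r\downarrow0$ and the second does not. If $\alpha>1/2$, the same is true of their $r$-derivatives. Hence the limit is positive for large $m$. ∎

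*Proof of Theorem 3.10.* Use the construction of Section 5.1 with $\chi=\tilde\chi=1$. By Lemma 3.2, each kernel $\psi(G,s)$ occurring there satisfies
$$|\psi(G,s)|\le c|G|^ce^{-\kappa s/2},\qquad|\psi(G',s)-\psi(G,s)|\le c(|G|+|G'|)^ce^{-\kappa s/2}|G'-G| .$$
Let $2\le r<r'$. By the inequalities of Hölder and Minkowski, the maps from $\varphi$ to $f$, $U[\psi]$ and $\pi[\psi]$ are bounded from $L^{r'}$ to $L^r$, uniformly in $\epsilon$. The commutators have operator norm $O(\epsilon^\alpha)$ between these spaces. In particular, (5.1) and Lemma 5.1 remain valid.

Set $\tilde{\mathcal R}\varphi=\mathcal R\varphi-\epsilon\rho\,\mathcal GU[I]$. By Lemma 5.1, $\|\tilde{\mathcal R}\varphi\|_{L^r}\le c\epsilon^\alpha\|\varphi\|_{L^{r'}}$. Define
$$\begin{aligned}z^{(0)}&=z^b+z^i,&\varphi^{(0)}&=z^b+\varphi^i-\epsilon\rho\,\mathcal G(X^b+X^i),\\ z^{(j+1)}&=z^{(j)}+\mathcal S\varphi^{(j)},\qquad&\varphi^{(j+1)}&=\tilde{\mathcal R}\varphi^{(j)}.\end{aligned}\tag{7.1}$$
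The process $\varphi^{(0)}$ is bounded in every $L^r$. Hence $z^{(j)}$ is admissible and $\|\varphi^{(j)}\|_Q=O(\epsilon^{\alpha j})$. Since $\mathcal G$ is linear, induction gives
$$\varphi^{(j)}=z^{(j)}+Q^{-1}\mathcal D\lambda^{(j)}-\epsilon\rho\,\mathcal GX^{(j)},\qquad\lambda^{(j)}=A_0X^i+\sum_{l<j}\lambda^{\varphi^{(l)}}.$$
Lemma 4.2 bounds the regret of $z^{(j)}$ by $\|\varphi^{(j)}\|_Q^2$. ∎

## 8. Higher-Order Terms

We prove Theorem 3.7 by expanding the iterates (7.1). Since $\mathrm{Var}(Y_t)=ct^{2\alpha}I_{n'}$ and $2\alpha<1$, all exponential moments of $Y_t$ grow subexponentially in $t$. In particular, Theorem 3.10 applies.

In this section, $f_t\lesssim b_t$ means that $\|f_t\|_{L^r(\mathbb P)}\le c_{r,\eta}e^{\eta t}b_t$ for all $r<\infty$, all $\eta\in(0,1]$ and a.e. $t$, uniformly in small $\epsilon$. Put
$$\varrho_t=\epsilon(\epsilon+t)^{\alpha-1},\qquad\text{so that}\qquad\epsilon\lesssim\varrho_t\le\epsilon^\alpha .$$

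### 8.1 Symbols

On a product space, extend $W$ to negative times by an independent Brownian motion, and add the latter to the filtration. This does not change conditional expectations of the original variables. Fix $b$ with
$$\max(\alpha,1-2\alpha)<b<1-\alpha,$$
and let $\mathcal H=L^2(\mathbb R,(1+|r|)^{2b}dr;\mathbb R^{n'})$. Let $\mathcal P_j$ be the Hilbert space of sums $\sum_lI_l(h^{(l)})$ of multiple Wiener integrals of a two-sided Brownian motion. Here $l\le j$, $l\equiv j\pmod 2$, and the kernels $h^{(l)}\in\mathcal H^{\otimes l}$ are symmetric. We use the product formula, the equivalence of moments on finite chaoses, and the duality formula for multiple integrals (Nualart, 2006, Chapter 1). The following properties hold.

* Multiplication is continuous from $\mathcal P_i\times\mathcal P_j$ to $\mathcal P_{i+j}$. Indeed, contractions are bounded because the weight is at least one.
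* The time shift $\vartheta_s$, which translates kernels, has norm at most $(1+|s|)^{bj}$ on $\mathcal P_j$.
* Conditioning on the past, which restricts kernels to negative times, is a contraction.
* The vector $I_1(h_s)$ has components in $\mathcal P_1$, with norms polynomially bounded in $s$. This uses $h_s(r)=O(|s||r|^{\alpha-3/2})$ for $|r|>2|s|$, and $b<1-\alpha$.

A *symbol of degree $j$* is a smooth map $\mathfrak f:\mathbb R^{n'}\to\mathcal P_j$ whose derivatives of each order grow at most exponentially. Vector-valued symbols are defined componentwise. By Sobolev embedding on unit cubes and the equivalence of moments, a symbol has a version that is smooth in $y$. For each derivative, $\sup_ye^{-c|y|}|\partial^l\mathfrak f(y)|$ then has all moments for a suitable $c$.

Let $\mathfrak f^{\epsilon,t}(y)$ denote this version, evaluated on the Brownian motion $r\mapsto\epsilon^{-1/2}(W_{t+\epsilon r}-W_t)$. Fix an integer $J\ge1/\alpha$. We call a family $f$ *expandable* if there are symbols $\mathfrak f_j$ of degree $j$, independent of $\epsilon$, with
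$$f_t-\sum_{j=1}^J\epsilon^{\alpha j}\,\mathfrak f_j^{\epsilon,t}(Y_t)\lesssim\varrho_t.\tag{8.1}$$
In this case $f_t\lesssim\epsilon^\alpha$.

**Lemma 8.1.** *For each $j$, the process $z^{(j)}-z^i$ is expandable. Its symbols can be chosen independently of $\rho$ and of the initial conditions.*

*Proof.* *Step 1: Multipliers and forecasts.* Expandability is preserved by sums and by multiplication with $\psi(Y_t)$ for $\psi\in\mathcal E$. It is also preserved by $P$. Indeed, $Y_t$ is $\mathcal F_t$-measurable, so $P$ acts on each symbol by conditioning on the past.

*Step 2: Shifts.* Let $f$ be expandable. We claim that $\tau_sf$ satisfies (8.1) with the symbols
$$\sum_{l=0}^{j-1}\frac1{l!}\,\partial^l(\vartheta_s\mathfrak f_{j-l})\big[I_1(h_s)^{\otimes l}\big],\tag{8.2}$$
and with the constants multiplied by $c(1+|s|)^ce^{\epsilon|s|}$. The symbols (8.2) and their derivatives grow polynomially in $s$.

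If $t\le2\epsilon(1+|s|)$, both $\tau_sf$ and the proposed expansion are of size $\epsilon^\alpha\le c(1+|s|)\varrho_t$, up to such factors. So the claim holds there. If $t>2\epsilon(1+|s|)$, then $\varrho_{t+\epsilon s}\le c\varrho_t$ and
$$Y_{t+\epsilon s}-Y_t=\epsilon^\alpha I_1(h_s)^{\epsilon,t}-\int_{-\infty}^0\big(K(t+\epsilon s-r)-K(t-r)\big)dW_r .$$
The last integral has standard deviation at most $c\epsilon|s|t^{\alpha-1}\le c|s|\varrho_t$. Moreover, $\mathfrak f_j^{\epsilon,t+\epsilon s}=(\vartheta_s\mathfrak f_j)^{\epsilon,t}$. Taylor's formula at $Y_t$, of order $J-j$ for the $j$-th symbol, now gives (8.2). The Taylor remainders are of size $\epsilon^{\alpha(J+1)}\lesssim\varrho_t$.

*Step 3: Conclusion.* The same Taylor argument applies to $M-\tau_{-s}M$, where the terms of order zero cancel. By (4.5), $z^b$ is thus expandable. By (5.4),
$$\varphi^i_t\lesssim(t^\alpha+\epsilon)e^{-\kappa t/\epsilon}\lesssim\varrho_t .$$
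All terms with a factor $\epsilon\rho$ are also $\lesssim\varrho_t$. Hence $\varphi^{(0)}$ is expandable, with the symbols of $z^b$.

By Section 5.1 and Lemma 5.1, $\mathcal S$ and $\tilde{\mathcal R}$ are composed of the operations in Steps 1 and 2 and of integrals over $s$. By Lemma 3.2, their kernels belong to $\mathcal E$ as functions of $y$, and each derivative decays like $e^{-\kappa s/2}$. We may therefore integrate symbols and remainders over $s$. So both operators preserve expandability, and the lemma follows from (7.1). ∎

### 8.2 Expectations

For a scalar symbol $\mathfrak f$ with chaos kernels $\mathfrak f^{(l)}$, and for $T\in[0,\infty]$, set
$$\mathcal T_l^T\mathfrak f(y)=\sum_{i_1,\dots,i_l}\partial_{i_1}\cdots\partial_{i_l}\int_{(-T,0)^l}\mathfrak f^{(l)}_{i_1\dots i_l}(y;r)\prod_{a=1}^lK(-r_a)\,dr .$$
For $l=0$, this is $\mathbb E[\mathfrak f(y)]$. Since $b>\alpha$, we have $\int_T^\infty K(r)^2(1+r)^{-2b}dr\le c(1+T)^{2(\alpha-b)}$. By the Cauchy–Schwarz inequality, $\mathcal T_l^\infty\mathfrak f\in\mathcal E$ and
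$$|\mathcal T_l^T\mathfrak f(y)-\mathcal T_l^\infty\mathfrak f(y)|\le ce^{c|y|}(1+T)^{\alpha-b}.\tag{8.3}$$
With respect to the rescaled Brownian motion, $Y_t-Y_0$ is the Wiener integral of $\epsilon^\alpha K(-r)1_{\{r>-t/\epsilon\}}$. The duality formula therefore gives
$$\mathbb E\big[\mathfrak f^{\epsilon,t}(Y_t)\big]=\sum_l\epsilon^{\alpha l}\,\mathbb E\big[\mathcal T_l^{t/\epsilon}\mathfrak f(Y_t)\big].\tag{8.4}$$
This is immediate when $\mathfrak f$ is a function of $y$ times a fixed element of $\mathcal P_j$. In general, expand $\mathfrak f$ in an orthonormal basis of $\mathcal P_j$. The series converges in exponentially weighted Sobolev norms, and both sides of (8.4) are continuous for these norms.

*Proof of Theorem 3.7.* Let $z=z^{(J)}$ and $\bar z=z-z^i$. By Theorem 3.10, the regret of $z$ is $O(\epsilon^2)$. By Lemma 8.1, $\bar z_t\lesssim\epsilon^\alpha$. Hence $F(z)=O(\epsilon^{2\alpha})$, and (4.1) gives
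$$V^\epsilon=V^0-\epsilon g(x)-F(z)+O(\epsilon^{1+\alpha}).$$
Since $G_t-G_0\lesssim t^\alpha$, the bound in (5.5) is $O(\epsilon^{1+\alpha})$. So is $\langle z^i,\bar z\rangle_Q$, because $|z^i_t|\le ce^{-\kappa t/\epsilon}$. Thus
$$F(z)=\tfrac\epsilon2\xi^\top A_0\xi+\tfrac12\|\bar z\|_Q^2+O(\epsilon^{1+\alpha}).$$
Let $\mathfrak z_i$ be the symbols of $\bar z$. Then $\mathfrak a_i=\frac12\sum_{i'+i''=i}\mathfrak z_{i'}^\top Q\,\mathfrak z_{i''}$ is a symbol of degree $i$, and
$$\tfrac12|\bar z_t|_Q^2-\sum_{i=2}^{2J}\epsilon^{\alpha i}\mathfrak a_i^{\epsilon,t}(Y_t)\lesssim\epsilon^\alpha\varrho_t\le\epsilon^{1+\alpha}t^{\alpha-1}.$$
This error integrates to $O(\epsilon^{1+\alpha})$. Now apply (8.4) to each $\mathfrak a_i$. Only orders $l\equiv i\pmod2$ occur, so the resulting powers $\epsilon^{\alpha(i+l)}$ are powers of $\epsilon^{2\alpha}$.

It remains to replace $t/\epsilon$ by $\infty$. This affects only the terms with $l\ge1$, for which $i+l\ge4$. By (8.3), the integrated error is $O(\epsilon^{4\alpha+b-\alpha})$. This is $O(\epsilon^{1+\alpha})$ because $b>1-2\alpha$. The expansion follows, with
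$$a_j=\sum_{i+l=2j}\mathcal T_l^\infty\mathfrak a_i .$$
Comparison with Theorems 3.3 and 3.5 identifies $u_1$. ∎

## Appendix A. Additional Proofs

*Proof of Lemma 3.2.* *Step 1: Bounds.* Consider the problem of minimizing $\int_0^\infty(|X|_\Psi^2+|v|_\Lambda^2)ds$ subject to $\dot X=\Gamma X+\hat Cv$ and $X(0)=x$. For $a>0$, the feedback $v=-aH$ is stabilizing and has $\int|v|ds=|h|$. Its cost is therefore at most $c(|x|^2+a^{-1}|h|_G^2+a|h|^2)$.

Since the system is stabilizable and $\Psi>0$, classical linear-quadratic theory applies (Lancaster and Rodman, 1995). Equation (3.2) has a unique positive definite solution, this is its maximal solution, and the minimal cost is $|x|_A^2$. The choices $a=1$ and $a=|G|^{1/2}$ give $4\kappa A\le\Psi$ for some $\kappa>0$, and $|A|\le c|G|^{1/2}$. Also $A\ge A(\underline mI_n)>0$.

Along $X(s)=e^{-Ns}x$ we have $\frac d{ds}|X|_A^2=-X^\top(\Psi+ABA)X$. Therefore
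$$e^{2\kappa s}|X(s)|_A^2+\frac12\int_0^se^{2\kappa r}|X(r)|_\Psi^2dr\le|x|_A^2 .$$
This bounds $e^{-Ns}$. It also bounds $\Phi$, because $|G\iota^\top X|^2\le|G||X|_\Psi^2$. The bound for $k$ follows from $k(s)=\int_0^\infty\Phi(s+r)\Phi(r)^\top dr$.

*Step 2: Smoothness.* The linearization of (3.2) is $N^\top\partial A+\partial A\,N=\partial\Psi$. Its unique solution is $\partial A=\int_0^\infty e^{-N^\top s}\partial\Psi e^{-Ns}ds$. Smoothness follows from the implicit function theorem. The derivative bounds follow by induction from this formula and Duhamel's formula for $e^{-Ns}$.

*Step 3: Factorization.* Let $\zeta\ne0$, $v\in\mathbb C^n$, $X=(i\zeta-\Gamma)^{-1}\hat Cv$ and $\mathsf e=v+LX$. Then $2\,\mathrm{Re}\,X^*A\hat Cv=-X^*(A\Gamma+\Gamma A)X$. Together with (3.2), this gives
$$(i\zeta+N)X=\hat C\mathsf e,\qquad|\mathsf e|_\Lambda^2=|v|_\Lambda^2+|X|_\Psi^2.\tag{A.1}$$
In terms of $H=\iota^\top X=v/(i\zeta)$, we obtain $H=G^{-1}\hat\Phi\Lambda^{1/2}\mathsf e$ and $|\mathsf e|_\Lambda^2=|H|_{G+S}^2$. As $H$ is arbitrary, the first identity in (3.4) follows. It extends to $\zeta=0$ by continuity.

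Extend $k$ by $k(-s)=k(s)^\top$. Its Fourier transform is $\hat\Phi\hat\Phi^*=G(G+S)^{-1}G$, which is even and equals $G$ at zero. So $k$ is even, hence symmetric, and $\int_{\mathbb R}k=G$. The second identity follows from $|e^{i\zeta s}-1|^2=2(1-\cos\zeta s)$. ∎

*Proof of Example 3.6.* *Step 1: Volterra processes.* Let $Y$ be as in Example 2.1(ii), with $b,\sigma\in L^r$ for some $r\ge2$. Put $K_\delta=K-K(\cdot-\delta)$, so that $\int K_\delta^2=c\delta^{2\alpha}$. The inequalities of Burkholder–Davis–Gundy and Minkowski give $Y\in L^r$ and
$$\|Y-Y_{\cdot-\delta}\|_{L^r}\le c\delta^\alpha\|\sigma\|_{L^r}+\|b\|_{L^r}\int_0^\infty|K_\delta(s)|e^{-\rho s/r}ds\le c\delta^\alpha .$$
The drift term is $o(\delta^\alpha)$ as $\delta\downarrow0$, because $\delta^{-\alpha}|K_\delta|\to0$ weakly in $L^2(\mathbb R)$.

Next, split the stochastic integrals in $Y_{t+\delta}-Y_t$ and $W^\alpha_{t+\delta}-W^\alpha_t$ at time $t-T\delta$. After division by $\delta^\alpha$, the earlier parts tend to zero in $L^2$ as $T\to\infty$, uniformly in $\delta\le1$. In the later part, replace the integrand $\sigma$ by $\sigma_{t-T\delta}$, with $\sigma=0$ at negative times. By Itô's isometry, the $L^2$-error is at most
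$$c\delta^\alpha\sup_{0\le s\le(T+1)\delta}\|\sigma-\sigma_{\cdot-s}\|=o(\delta^\alpha).$$
Finally, $\sigma_{\cdot-T\delta}\to\sigma$ in measure. Hence $Y$ satisfies (3.6) with amplitude $\sigma$.

For $\alpha=1/2$ and $Y=M$, this settles class (i). In classes (ii) and (iii), the increment bound and (3.6) pass from $Y$ to $M(Y)$ by the mean value theorem and Hölder's inequality. The same inequalities, and the local integrability of $K^{2+\eta}$ for small $\eta>0$, give $Y_t\to y$ in every $L^r(\mathbb P)$ as $t\downarrow0$. Thus $\mathbb E|\Sigma_t-\Sigma_0|\to0$.

*Step 2: Uniformity in the diffusion setting.* In case (a), the proof of Theorem 3.3 uses the market model only through the following data:

* $p$, $q$, $\omega$ and $\underline m$;
* bounds for $\|G\|_{L^p}$, $\|M\|$ and $|G_0|$;
* the rates at which $\|G_{\cdot\pm\delta}-G\|_{L^1}$ and $\mathbb E|G_\delta-G_0|$ tend to zero.

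Assumption 3.1 of Ekren and Muhle-Karbe (2019) bounds $\Sigma$ and the Itô coefficients of $M$ in $L^4$, and those of $\Sigma$ in $L^2$, locally uniformly in the initial factor value $y$. So all these data are locally uniform in $y$, and hence so is the remainder.

Now let $y_\epsilon\to y$. By stability of the Lipschitz state equation, $G^{y_\epsilon}\to G^y$ and $\theta^{y_\epsilon}\to\theta^y$ in measure. The $L^4$-bound gives $\theta^{y_\epsilon}\to\theta^y$ in $L^2$, and so $\|\Delta_s^{y_\epsilon}-\Delta_s^y\|=o(\sqrt\epsilon)$. By Lemma 3.2, (4.4) and (4.6), it follows that $u^\epsilon(y_\epsilon)-u^\epsilon(y)=o(\epsilon)$ and $u_1(y_\epsilon)\to u_1(y)$. Therefore $u^\epsilon/\epsilon\to u_1$ locally uniformly. ∎

*Proof of Example 3.8.* Take $\xi=0$. For constant $G$ we may choose $\chi=1$, and all commutators vanish. The only errors in Section 5 then come from discounting and from time intervals of length $\epsilon|s|$ at the origin. Since $v^b_t\lesssim\epsilon^\alpha$, we get $F_*=u^\epsilon+O(\epsilon^{1+2\alpha})$.

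Let $\varsigma(s)$ be one half of (6.1), and let $\varsigma'(s,s')=\int_0^\infty K(s-r)K(s'-r)dr$. For centered jointly Gaussian variables,
$$\mathbb Ee^{Y+Y'}=\exp\big(\mathrm{Var}\,Y+\mathrm{Var}\,Y'-\tfrac12\mathrm{Var}(Y-Y')\big).$$
The conditional covariance of $Y_{t+\epsilon s}$ and $Y_{t+\epsilon s'}$ given $\mathcal F_t$ is $\epsilon^{2\alpha}\varsigma'(s,s')$. Insert these formulas in (3.5). Replace $\mathrm{Var}\,Y_{t+\epsilon s}$ by $\mathrm{Var}\,Y_t$, and replace the variances of the increments by their stationary values $2\epsilon^{2\alpha}\varsigma$. After integration in $t$, each replacement costs $O(\epsilon^{1+2\alpha})$. Up to this error, $u^\epsilon$ equals $\frac12\|M\|^2$ times
$$2\int_0^\infty k(s)\big(1-e^{-\epsilon^{2\alpha}\varsigma(s)}\big)ds+\int_0^\infty\!\!\int_0^\infty\Phi(s)\Phi(s')\Big(e^{-\epsilon^{2\alpha}\varsigma(s-s')}-e^{-\epsilon^{2\alpha}(\varsigma(s-s')+\varsigma'(s,s'))}\Big)ds\,ds' .$$
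By Section 3.5, $\Phi$ and $k$ are positive. So the coefficient of $\epsilon^{2\alpha j}$ is nonzero, with sign $(-1)^{j+1}$. By Lemma 4.1, it is $u_j$ whenever $2\alpha j<1+\alpha$. ∎
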